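# Sparse Interaction Regression in Small Space: Tight Trade-offs at Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction regression predicts a response from $k$ products, each involving $d$ of the $p$ features. Yang, Shen and Sanghavi asked whether the pairwise model can be learned in sub-quadratic time and space, and asserted that $kp$ is optimal for both resources.

We determine the role of space for one-pass algorithms, at every fixed order and every memory size that can hold the answer. With random-sign features and constant signal-to-noise ratio, an algorithm with $s$ bits gains essentially nothing from reading more than $R=\min\{p,\ s^{1/d}+s/k\}$ features of a sample. It needs $k(p/R)^d$ samples and must read $kp^d/R^{d-1}$ entries. Both bounds are unconditional and are attained, up to logarithmic factors. In particular, the optimal sample size requires $kp$ bits. For pairs, running time $p^{2-\delta}$ requires $k^2p^{\delta}$ bits, however many samples are available.

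We also obtain tight trade-offs for pairs under every other bounded symmetric feature law, for sparse parities of constant weight at every noise level, and for finding a correlated pair at every correlation strength.

## 1 Introduction

A linear model explains a response $y$ by individual features. An **interaction model** of order $d$ explains it by products $x_S=\prod_{a\in S}x_a$:

$$
y=\sum_{S\subseteq[p],\ |S|=d}\theta_S\,x_S+\text{noise}. \tag{1}
$$

There are about $p^d$ coefficients. If only $k$ are non-zero, about $k\log p$ samples suffice to estimate them.

The **two direct methods** are to keep a running correlation for every product, which takes about $p^d$ bits, and to store the data, which takes about $kp$ bits. For $d=2$, Yang, Shen and Sanghavi [1] proposed Interaction Hard Thresholding (IntHT), which stores a batch and sketches its gradient. They state that $\Omega(kp)$ time and space are necessary, because $k$ samples of length $p$ must be read.

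**The question.** Reading an entry does not require remembering it, so this argument gives no lower bound on space. Indeed, little more than $k$ bits suffice when samples are plentiful. Could a better sketch use much less than $kp$ space at little cost in samples or time? How much space does sub-quadratic time require?

**This paper** answers the first question negatively and gives an unconditional lower bound for the second. For $d=2$, random-sign features and constant accuracy, the optimal one-pass costs are as follows, up to logarithmic factors.

| Memory | Samples | Entries read |
|---|---|---|
| $k\le s\le k^2$ | $kp^2/s$ | $kp^2/\sqrt s$ |
| $k^2\le s\le kp$ | $k^3p^2/s^2$ | $k^2p^2/s$ |
| $s\ge kp$ | $k$ | $kp$ |

The last column is also a lower bound on running time.

### 1.1 Main Contributions

**(1)** We prove a general bound on the probability that a memory-bounded algorithm finds a planted interaction (**Theorem 2**). The algorithm may choose its reads adaptively and compute without limit.

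**(2)** We deduce the optimal numbers of samples and reads for model (1), at every fixed order and accuracy. This is our main result, **Theorem 3**. The matching method is **Algorithm 1**.

**(3)** When the magnitudes of the features vary, one can also screen single features. For pairs, **Theorem 4** shows that nothing beats the better of screening and Algorithm 1.

**(4)** We derive time–space lower bounds (**Corollary 5**) and tight bounds for sparse parities and correlation detection (**Corollary 6**).

**Notation.** We write $[n]=\{1,\dots,n\}$, $P=\binom pd$ and $u_+=\max\{u,0\}$. The letter $S$ always denotes a $d$-subset of $[p]$. For target error $\varepsilon$ and memory $s$, put

$$
\kappa=k/\varepsilon^2,\qquad R=\min\{p,\ s^{1/d}+s/\kappa\}.
$$

Constants $C$ depend only on $d$ and the feature law, and may change from line to line. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide such constants and powers of $\log(p\kappa)$.

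## 2 Related Work

**Finding interactions quickly.** Fast methods use random projections [2], matrix multiplication [3, 4], or, in IntHT, compressed matrix products [5]. Andoni et al. [6] learn sparse polynomials by correlating the squared response with functions of a few features. Our screening step is an instance of their idea.

**Estimation with limited memory.** Shamir [7], Steinhardt and Duchi [8], and Braverman et al. [9] prove lower bounds for sparse estimation under memory or communication constraints.

The closest work is that of Dagan and Shamir [10]. They show that finding a pair with correlation $\rho$ from $n$ samples requires $ns=\widetilde\Omega(p^2/\rho^2)$, provided that $\rho$ is a sufficiently small inverse polynomial in $p$. Their method also handles several passes. However, their inequality is false for $\rho\gg p^{-1/2}$, because storing the data then does better. Regression with $k\ll p$ has $\rho\approx k^{-1/2}$ and lies in this excluded range. Corollary 6 covers every $\rho$.

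**Time–space bounds for parities.** Lower bounds for sparse parities appear in [11, 12], and bounds for noisy parities in [13, 14]. Their sample bounds have an unspecified constant in the exponent, so they do not determine the polynomial trade-off at a fixed order.

**Techniques.** We follow Raz [15] in stopping a computation once a hypothesis becomes too likely. We bound the stopped mass by a different argument, which combines a last-exit decomposition, a reverse martingale and the dyadic device of Rademacher and Menshov. Lemma 9 adapts Maurey's empirical method, as used for restricted isometries in [16].

## 3 Window Scanning

**Two ways to use memory.** Since $\mathbb E[yx_S]=\theta_S$, about $\kappa$ samples estimate a coefficient well enough. Consider all products inside a window of $r$ features. Counters for them take about $r^d$ bits, while the raw observations take about $\kappa r$ bits. The largest window that fits has size about $R$.

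> **Algorithm 1: Window Scanning**
>
> **Parameters:** group size $b$, batch size $m$, threshold $\tau=1/(2\sqrt\kappa)$.
>
> 1. Split $[p]$ into $\lceil p/b\rceil$ groups of size at most $b$.
> 2. For every non-empty union $W$ of at most $d$ groups:
>    - Read $y$ and the features in $W$ from $m$ fresh samples. Keep the counters or the raw observations, whichever is smaller.
>    - For each $S\subseteq W$ that meets all these groups, compute the average $\tilde\theta_S$ of $yx_S$. Retain it if $|\tilde\theta_S|>\tau$.
>    - Abort if more than $k$ coefficients have been retained in total.
> 3. Return the retained coefficients, with all others set to zero.

**Why optimality needs a new argument.** An algorithm can hold weak evidence about far more than $R^d$ products. For example, one sample stored on $s$ features says a little about $s^d$ of them. An analysis that adds up the information written to memory has to count this evidence, even if it is overwritten later. We show that it cannot accumulate unless it is retained.

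## 4 Theoretical Guarantees

### 4.1 Preliminaries

**Assumption 1 (Data).** The order $d\ge2$ is fixed, $p$ is sufficiently large, $1\le k\le p/(2d)$, and $0<\varepsilon\le1/4$. Samples are independent and follow (1), with independent $N(0,1)$ noise, $\|\theta\|_0\le k$ and $\|\theta\|_2\le1$. The features are i.i.d. from a fixed symmetric law with variance 1 and support in $[-B,B]$.

An algorithm *solves the regression problem* if, for every such $\theta$, its output satisfies $\|\hat\theta-\theta\|_2\le\varepsilon$ with probability at least $2/3$. *Sign features* are uniform on $\{-1,1\}$.

**Assumption 2 (Algorithm).** The algorithm makes one pass over $n$ samples. Between samples it keeps a state $M_t\in\{0,1\}^s$, where $s\ge1$ and $M_0$ is fixed. In round $t$ it sees $y_t$, adaptively probes $r_t$ features of $x_t$, and chooses $M_t$. Its output is a function of $M_n$.

Computation and scratch space within a round are free. The rules may depend on $t$ and on a free random seed. The *probe cost* is $Q=n+\max\sum_t r_t$, with the maximum taken over inputs and seeds.

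A one-pass program with $s$ bits and worst-case running time $T$ satisfies this assumption with $Q\le2T$. So does IntHT with fresh batches, where $s$ includes the stored batch.

**Planted families.** Our general bound concerns the following setting. Under a null law $\mathbb P_0$, a sample consists of a label $y$, uniform signs $\sigma_1,\dots,\sigma_p$ and magnitudes $A_1,\dots,A_p$, all independent. Probing feature $a$ returns $(\sigma_a,A_a)$.

For each $S$, the law $\mathbb P_S$ has density $1+\ell_S$ with respect to $\mathbb P_0$, where

$$
\ell_S=o_S\,\sigma_S+e_S,\qquad |o_S|\le\beta\le1,\qquad |e_S|\le\alpha\le1,\qquad \mathbb E_0[e_S\mid y]=0. \tag{2}
$$

Here $\sigma_S=\prod_{a\in S}\sigma_a$, and $o_S,e_S$ are functions of $y$ and $(A_a)_{a\in S}$. We use $\mathbb P_0$ and $\mathbb P_S$ also for streams of independent samples.

### 4.2 Main Results

All results of this subsection are proved in Appendix B.

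**Analysis of Window Scanning.**

**Theorem 1 (Upper bound).** *Under Assumption 1, let $s\ge Ck\log(p\kappa)$. With suitable $b$ and $m$, Algorithm 1 solves the regression problem using $s$ bits,*

$$
n=\widetilde O\big(\kappa(p/R)^d\big)\qquad\text{and}\qquad Q=\widetilde O\big(\kappa p^d/R^{d-1}\big).
$$

**A bound for all algorithms.** Probing $r$ features exposes about $r^d$ products. The next theorem says that memory caps the useful value of $r$.

**Theorem 2 (Effective window).** *Consider a planted family (2) and an algorithm satisfying Assumption 2 that outputs a list of at most $K$ sets. Put $L=20d\log(2np)$ and $R_\beta=s^{1/d}+\beta^2s$. Then*

$$
\frac1P\sum_S\mathbb P_S(S\text{ is listed})\le\frac{2K+1}{P}
+L^C\left(\frac{\beta^2}{P}\,\mathbb E_0\sum_t\min\{r_t,R_\beta\}^d
+\frac{\alpha^2}{p}\min\Big\{ns,\ \mathbb E_0\sum_t r_t\Big\}\right).
$$

For sign features $\alpha=0$, and the bound matches Theorem 1.

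**Theorem 3 (Main result).** *Under Assumptions 1 and 2, every algorithm that solves the regression problem with sign features has*

$$
n=\widetilde\Omega\big(\kappa(p/R)^d\big)\qquad\text{and}\qquad Q=\widetilde\Omega\big(\kappa p^d/R^{d-1}\big).
$$

*Thus, for $s\ge Ck\log(p\kappa)$, Algorithm 1 is simultaneously optimal in samples and probes, up to logarithmic factors.*

**Other feature laws.** If $|x_a|$ is not constant, it affects the conditional variance of $y$. This creates one more regime.

**Theorem 4 (Varying magnitudes).** *Under Assumptions 1 and 2, suppose that $\mathbb Ex_a^4>1$ and $\kappa\ge\log^3p$. Every algorithm that solves the regression problem has*

$$
n=\widetilde\Omega\Big(\min\big\{\kappa(p/R)^d,\ \kappa^2(1+p/s)\big\}\Big),\qquad
Q=\widetilde\Omega\Big(\min\big\{\kappa p^d/R^{d-1},\ \kappa^2p\big\}\Big).
$$

*For $d=2$ and $s\ge Ck\log(p\kappa)$, each bound is attained up to logarithmic factors.*

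**Consequences.**

**Corollary 5 (Time and space).** *Consider one-pass regression with sign features and $\varepsilon=1/4$.*

1. *At every fixed order, using $\widetilde O(k)$ samples or $\widetilde O(kp)$ time requires $\widetilde\Omega(kp)$ bits.*
2. *For $d=2$ and fixed $\delta>0$, time $O(p^{2-\delta})$ requires $\widetilde\Omega(k^2p^\delta)$ bits.*

Part 1 gives a precise sense in which the space assertion of [1] is true.

**Corollary 6 (Parities and correlations).** *Let $0<\rho\le1$, $\kappa=\rho^{-2}$ and $s\ge C\log(p\kappa)$. Suppose that samples have density $1+\rho\,y\,x_S$ on $\{-1,1\}^{p+1}$, or $1+\rho\,x_S$ on $\{-1,1\}^p$, relative to the uniform law. The optimal one-pass sample size for identifying $S$ with probability $2/3$ is*

$$
\widetilde\Theta\left(\rho^{-2}\Big(1+\min\Big\{\frac{p^d}{s},\ \Big(\frac{p}{\rho^2s}\Big)^d\Big\}\Big)\right).
$$

**Remark 1 (Scope).** Our lower bounds concern one pass, and Theorems 3 and 4 use the noise in Assumption 1. The upper bounds match in samples and probes, but not in running time: a direct implementation of Algorithm 1 takes time $\widetilde O(\kappa p^d)$. We do not settle whether time $\widetilde O(kp)$ is achievable.

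**Remark 2 (The running time of IntHT).** We do not rely on the time bound of [1], whose proof has a gap. Their Lemma 2 needs smoothness in the Frobenius norm of the whole gradient, whereas their Theorem 5 controls only principal submatrices of the Hessian. For example, take sign features, $y=x_1x_2$, squared loss and batch size $m$. Normalize the true entry of the gradient at zero to 1. Every other pair then has second moment $1/m$, so their Theorem 1 calls for a sketch of size about $p^2/m$, at total cost about $p^2$.

## Appendix A. Technical Lemmas

Besides Doob's maximal inequalities, we use three standard facts.

**(F1)** If $f$ has degree at most $d$ in uniform signs, with $d\ge2$, then $\Pr(|f|>u^d\|f\|_2)\le e^{-du^2/(2e)}\le e^{-u}$ for $u\ge3$ [17, Theorem 9.23].

**(F2)** A sum of $j$ values in $[-1,1]$, drawn independently or without replacement, deviates from its mean by more than $u\sqrt j$ with probability at most $2e^{-u^2/2}$ [18].

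**(F3)** Let $G$ be a mean-zero function of independent variables. If changing variable $a$ changes $G$ by at most $D_a$, then $\mathbb Ee^{\lambda G}\le\exp(\lambda^2\sum_aD_a^2/8)$ [19].

Fix a planted family and a deterministic algorithm. In the lemmas, unmarked probabilities and expectations are under $\mathbb P_0$. Take $L$ as in Theorem 2, and put $\eta=1/(12L)$.

Let $\mathcal F_t$ be generated by the first $t$ complete samples, and let $\mathcal G_t$ be generated by $M_t,\dots,M_n$. Later states depend only on $M_t$ and fresh samples. Therefore

$$
\mathbb E[X\mid\mathcal G_t]=\mathbb E[X\mid M_t]\quad\text{for every integrable }\mathcal F_t\text{-measurable }X. \tag{3}
$$

For an adapted sequence $Y=(Y_t)$, define

$$
Y_I=\sum_{t\in I}Y_t,\qquad Y^*=\max_{0\le t\le n}\mathbb E[Y_{[t]}\mid M_t].
$$

A *dyadic interval* is a set $\{j2^i+1,\dots,(j+1)2^i\}\subseteq[n]$. There are at most $2n$ of them. Each time lies in at most $L$ of them, and each $[t]$ is a disjoint union of at most $L$ of them. A *hypergraph* is a collection of $d$-subsets of $[p]$.

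The first lemma replaces a product of likelihood ratios by a sum with bounded weights.

**Lemma 7 (Last exit).** *For every $S$ there are weights $c_{S,t}\in[0,2]$, each a function of $M_{t-1}$, with the following property. If $Z_{S,t}=c_{S,t}\ell_{S,t}$, then every set $E$ of states satisfies*

$$
\mathbb P_S(M_n\in E)\le2\,\mathbb P_0(M_n\in E)+4\,\mathbb E(Z_S^*-\tfrac12)_+.
$$

The memory bound enters through part (b) of the next lemma.

**Lemma 8 (Maximal bounds).**

*(a) If $Y$ is a martingale difference sequence, then $\mathbb E(Y^*-\frac16)_+\le24\sum_t\mathbb EY_t^2$.*

*(b) Let $Y_S$ be adapted sequences with $|Y_{S,t}|\le4$. For every dyadic $I$ there is a non-random family $\mathfrak F_I$ of at most $2^s$ hypergraphs such that*

$$
\sum_S\mathbb E(Y_S^*-\tfrac16)_+\le L\sum_I\mathbb E\max_{\mathcal T\in\mathfrak F_I}\sum_{S\in\mathcal T}(Y_{S,I}-\eta).
$$

In the last two lemmas, $w_{S,t}\in[-1,1]$ are weights determined by $\mathcal F_{t-1}$, $y_t$ and the magnitudes $A_t$.

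**Lemma 9 (Upper isometry with adapted weights).** *For a feature $a$ and a hypergraph $\mathcal A$ whose sets all contain $a$, put*

$$
f_{t,a}(\mathcal A)=\sum_{S\in\mathcal A}w_{S,t}\,\sigma_{t,S\setminus\{a\}}.
$$

*With probability at least $1-2npPe^{-L}$, for all such $a,\mathcal A$ and all $U\subseteq[n]$,*

$$
\sum_{t\in U}f_{t,a}(\mathcal A)^2\le8L^{2d+1}|\mathcal A|\,(|U|+|\mathcal A|).
$$

**Lemma 10 (Evidence in one interval).** *Let $h_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Fix an interval $I$ and a family $\mathfrak F$ of at most $2^s$ hypergraphs. Put $g_t(\mathcal T)=\sum_{S\in\mathcal T}w_{S,t}\sigma_{t,S}$ and*

$$
X(\mathcal T)=\sum_{t\in I}\big(h_tg_t(\mathcal T)-\mathbb E[h_tg_t(\mathcal T)\mid\mathcal F_{t-1}]\big),\qquad
H=\sum_{t\in I}\big(h_t+\mathbb E[h_t\mid\mathcal F_{t-1}]\big).
$$

*With probability at least $1-10npPe^{-L}$, both of the following hold:*

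*(i) $X(\{S\})\le3\sqrt{LH}$ for every $S$;*

*(ii) $X(\mathcal T)\le L^C\sqrt{sN(H+N^{1-1/d})}+nNe^{-L}$ for every $\mathcal T\in\mathfrak F$, where $N=|\mathcal T|$.*

The two terms under the square root in (ii) correspond to counters and to raw storage.

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Let $L_0=C\log(p\kappa)$ with $C$ large. Given the magnitudes, the signal in (1) is a polynomial in uniform signs with $L^2$ norm at most $B^d$. By (F1) and the Gaussian tail bound, $|y|\le2B^dL_0^d$ except with probability $2e^{-L_0}$.

Clip $y$ at this level, and round all observations to $O(L_0)$ bits. Since $\mathbb Ey^2\le2$, Cauchy–Schwarz shows that these changes move $\mathbb E[yx_S]=\theta_S$ by at most $\tau/2$. By (F2) and a union bound, $m=O(\kappa L_0^{2d+1})$ samples give $|\tilde\theta_S-\theta_S|\le\tau$ for all $S$, with probability at least $0.9$.

On this event no zero coefficient is retained, and every other coefficient has error at most $2\tau$. Hence $\|\hat\theta-\theta\|_2\le2\tau\sqrt k=\varepsilon$.

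The output takes $O(kL_0)$ bits. A window takes $O(L_0\min\{b^d,mb\})$ bits. Both fit in memory when $b=\max\{1,\lfloor R/L_0^C\rfloor\}$. There are at most $\lceil p/b\rceil^d$ windows, and each sample takes at most $db$ probes. ∎

### B.2 Proof of Theorem 2

The claimed bound is concave in the expectations that appear in it. We may therefore fix the seed and average afterwards.

Apply Lemma 7 to the final states whose lists contain $S$, and sum over $S$:

$$
\sum_S\mathbb P_S(S\text{ is listed})\le2K+4\sum_S\mathbb E(Z_S^*-\tfrac12)_+. \tag{4}
$$

**Step I: Split the evidence.** Let $J_t$ be the set of features probed in round $t$. Put $h_t=\mathbf 1\{r_t>R_\beta\}$ and $O_{S,t}=c_{S,t}o_{S,t}\sigma_{t,S}$. Define

$$
\begin{aligned}
Y^{(1)}_{S,t}&=h_tO_{S,t}-\mathbb E[h_tO_{S,t}\mid\mathcal F_{t-1}],\\
Y^{(2)}_{S,t}&=(1-h_t)O_{S,t}\mathbf 1\{S\subseteq J_t\}+\mathbb E[h_tO_{S,t}\mid\mathcal F_{t-1}],\\
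Y^{(3)}_{S,t}&=c_{S,t}e_{S,t}.
\end{aligned}
$$

The rest of $Z_{S,t}$ is $(1-h_t)O_{S,t}\mathbf 1\{S\not\subseteq J_t\}$.

Given all labels and probe answers, the unprobed coordinates are independent and keep their null laws. The remaining term contains an unprobed sign. It therefore has conditional mean zero given these observations, and hence given any memory state. For the same reason it has mean zero given $\mathcal F_{t-1}$. Consequently,

$$
(Z_S^*-\tfrac12)_+\le\sum_{i=1}^3\big((Y_S^{(i)})^*-\tfrac16\big)_+.
$$

Write $\Sigma_i=\sum_S\mathbb E\big((Y_S^{(i)})^*-\frac16\big)_+$.

**Step II: Rounds with many probes.** If $\beta=0$, there is nothing to bound. Otherwise apply Lemma 8(b) to $Y^{(1)}$. For each dyadic $I$, use Lemma 10 with the family $\mathfrak F_I$ and weights $w_{S,t}=c_{S,t}o_{S,t}/(2\beta)$. Then

$$
\sum_{S\in\mathcal T}(Y^{(1)}_{S,I}-\eta)=2\beta X(\mathcal T)-\eta N.
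$$

On the event of Lemma 10, we claim that every $\mathcal T\in\mathfrak F_I$ satisfies

$$
2\beta X(\mathcal T)-\eta N\le L^C\beta^2R_\beta^dH. \tag{5}
$$

If $6\beta\sqrt{LH}\le\eta$, part (i) makes every summand $Y^{(1)}_{S,I}-\eta$ non-positive, so (5) holds.

Otherwise $1\le L^C\beta^2H$. Since $2ne^{-L}\le\eta/2$, part (ii) bounds the left side of (5) by

$$
\Big(L^C\beta\sqrt{sHN}-\frac{\eta N}4\Big)+\Big(L^C\beta\sqrt s\,N^{1-1/(2d)}-\frac{\eta N}4\Big).
$$

Maximizing each bracket over $N\ge0$ gives at most $L^C\big(\beta^2sH+(\beta^2s)^d\big)$. Now (5) follows from $1\le L^C\beta^2H$ and $s+(\beta^2s)^d\le R_\beta^d$.

Outside the event, the left side of (5) is at most $4nP$. The total contribution of these failures to $\Sigma_1$ is at most

$$
L\cdot2n\cdot4nP\cdot10npPe^{-L}\le\tfrac14.
$$

Finally, $\mathbb EH=2\,\mathbb E\sum_{t\in I}h_t$, and each time lies in at most $L$ dyadic intervals. Thus

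$$
\Sigma_1\le\tfrac14+L^C\beta^2\,\mathbb E\sum_th_tR_\beta^d.
$$

**Step III: Rounds with few probes.** We have $\mathbb E[O_{S,t}\mid\mathcal F_{t-1}]=0$. By Step I, it follows that $Y^{(2)}_{S,t}$ equals $(1-h_t)O_{S,t}\mathbf 1\{S\subseteq J_t\}$ minus its conditional mean. Its second moment is at most $4\beta^2\Pr(h_t=0,\ S\subseteq J_t)$.

The set $J_t$ contains at most $r_t^d$ sets $S$. Lemma 8(a) gives

$$
\Sigma_2\le96\beta^2\,\mathbb E\sum_t(1-h_t)r_t^d.
$$

**Step IV: Magnitudes.** Assume $\alpha>0$. Each feature lies in $dP/p$ sets. We bound $\Sigma_3$ in two ways.

First, since $\mathbb E[e_S\mid y]=0$, the argument of Step I lets us multiply $Y^{(3)}_{S,t}$ by $\mathbf 1\{S\cap J_t\ne\emptyset\}$. This preserves both $(Y_S^{(3)})^*$ and the martingale difference property. Lemma 8(a) gives

$$
\Sigma_3\le96\alpha^2\,\frac{dP}{p}\,\mathbb E\sum_tr_t.
$$

Second, fix a hypergraph $\mathcal T$ of size $N$, and condition on $\mathcal F_{t-1}$ and $y_t$. The sum $\sum_{S\in\mathcal T}Y^{(3)}_{S,t}$ has mean zero. Changing $A_{t,a}$ changes it by at most $4\alpha\deg_{\mathcal T}(a)$, and $\sum_a\deg_{\mathcal T}(a)^2\le dN\cdot dP/p$. Applying (F3) in successive rounds yields

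$$
\mathbb E\exp\Big(\lambda\sum_{S\in\mathcal T}(Y^{(3)}_{S,I}-\eta)\Big)\le1
\qquad\text{for }\lambda=\frac{\eta p}{2\alpha^2d^2P|I|}.
$$

By Jensen's inequality, the expected maximum of the inner sum over $2^s$ hypergraphs is at most $s/\lambda$. Since $\sum_I|I|\le nL$, Lemma 8(b) gives $\Sigma_3\le L^C\alpha^2nsP/p$.

Substitute Steps II–IV into (4) and divide by $P$. ∎

### B.3 Proofs of Theorems 3 and 4

We may assume $n\le\kappa p^d$, since otherwise $Q\ge n$ gives all the lower bounds. Then $L=O(\log(p\kappa))$.

**Step I: Reduce to one unknown set.** Choose disjoint sets $S_1,\dots,S_k$ uniformly at random. Give each the coefficient $\rho=4/\sqrt\kappa$, so that $\|\theta\|_2=4\varepsilon\le1$.

List the sets with $\hat\theta_S>\rho/2$, and use the empty list if there are more than $2k$. If $\|\hat\theta-\theta\|_2\le\varepsilon$, at most $k/4$ coordinates have error at least $\rho/2$. The list then has size at most $5k/4$ and contains at least $3k/4$ true sets. By exchangeability, it contains $S_1$ with probability at least $1/2$.

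Fix $S_2,\dots,S_k$ so that this remains true. Now $S_1$ is uniform among the $d$-subsets of the other $p'\ge p/2$ features.

Given a stream with $y=\rho x_{S_1}+N(0,1)$ on these $p'$ features, we can simulate the regression algorithm. We generate the features of $S_2,\dots,S_k$ from the seed and add their contribution to $y$. This uses no extra memory or probes.

**Step II: Verify (2).** Write $x_a=\sigma_aA_a$ and $A_S=\prod_{a\in S}A_a$. Relative to an independent standard Gaussian label, a sample with planted set $S$ has density $F_S+\sigma_SG_S$, where

$$
F_S=e^{-\rho^2A_S^2/2}\cosh(\rho yA_S),\qquad G_S=e^{-\rho^2A_S^2/2}\sinh(\rho yA_S).
$$

Let $\bar F(y)$ be the average of $F_S$ over the magnitudes. It is the relative density of the label, and it does not depend on $S$. Let $\mathbb P_0$ give the label this marginal law, independently of the features. Then

$$
o_S=G_S/\bar F,\qquad e_S=F_S/\bar F-1,\qquad \mathbb E_0[e_S\mid y]=0.
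$$

Set $o_S=e_S=0$ when $|y|>L$. This still defines a probability law. It changes the stream by at most $n\Pr(|y|>L)=o(1)$ in total variation.

For sign features, $e_S=0$ and $|o_S|\le\tanh(\rho L)$. We take $\alpha=0$ and $\beta=\min\{1,\rho L\}$.

In Theorem 4 we have $\rho L=o(1)$. For $|y|\le L$, it follows that $F_S=1+O(\rho^2L^2)$ and $G_S=O(\rho L)$. We take $\beta=C\rho L$ and $\alpha=C\rho^2L^2$.

**Step III: Apply Theorem 2.** Since $d\ge2$, we have $(4k+1)/\binom{p'}d=o(1)$. Also $\min\{r_t,R_\beta\}=\widetilde O(R)$ and $\sum_tr_t\le\min\{np,Q\}$. Therefore

$$
1\le\widetilde O\left(\frac{\min\{nR^d,\ QR^{d-1}\}}{\kappa p^d}+\frac{\min\{ns,\ np,\ Q\}}{\kappa^2p}\right).
$$

The second term is absent for sign features. This proves Theorem 3 and the lower bounds of Theorem 4.

**Step IV: Screening for $d=2$.** Let $\nu=\mathbb Ex_a^4-1>0$. Symmetry removes all cross terms, so

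$$
\nu^{-1}\,\mathbb E[y^2(x_a^2-1)]=\sum_{S\ni a}\theta_S^2.
$$

Since $\mathbb Ey^4=O(1)$, the clipping argument of B.1 estimates this quantity to within $\tau^2$ from $\widetilde O(\kappa^2)$ samples. Process the features in groups of size $\widetilde\Theta(\min\{s,p\})$, with one counter per feature. This costs $\widetilde O(\kappa^2(1+p/s))$ samples and $\widetilde O(\kappa^2p)$ probes, and all estimates are accurate with probability at least $0.9$.

Keep the features whose estimates exceed $\tau^2$, aborting if there are more than $2k$. When the estimates are accurate, only active features are kept. Every coefficient involving a discarded feature then has magnitude at most $2\tau$.

Run Algorithm 1 with counters on the kept features. It takes $\widetilde O(\kappa(1+k^2/s))=\widetilde O(\kappa^2)$ further samples, with at most $2k$ probes each. Every non-zero coefficient has error at most $2\tau$, and every zero coefficient is output as zero. Taking the better of this method and Theorem 1 attains each bound. ∎

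### B.4 Proofs of Corollaries 5 and 6

By Theorem 3, either hypothesis in part 1 of Corollary 5 forces $R=\widetilde\Omega(p)$. The hypothesis in part 2 forces $R=\widetilde\Omega(kp^\delta)$. Both conclusions follow from $s\ge\min\{(R/2)^d,\ \kappa R/2\}$.

For Corollary 6, we may again assume $n\le\kappa p^d$. Apply Theorem 2 with $K=1$, $\beta=\rho$ and $\alpha=0$, taking $y=1$ in the unlabeled case. This gives $n=\widetilde\Omega(\kappa(p/R)^d)$, which is the stated expression. Algorithm 1 with $k=1$ and $\tau=\rho/3$ attains it. ∎

## Appendix C. Proofs for Appendix A

### C.1 Proof of Lemma 7

We drop $S$ from $c$, $\ell$ and $Z$. States of null probability zero also have $\mathbb P_S$-probability zero, and can be ignored. Define recursively

$$
q_t(v)=\frac{\mathbb P_S\big(M_t=v,\ q_u(M_u)\le2\text{ for all }u<t\big)}{\mathbb P_0(M_t=v)}.
$$

Write $q_t=q_t(M_t)$, so that $q_0=1$. Put

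$$
\delta_t=q_t\mathbf 1\{q_t>2\},\qquad c_{t+1}=q_t-\delta_t,\qquad \Delta=\sum_{t=0}^n\delta_t.
$$

Under $\mathbb P_S$, the probability that $q$ first exceeds 2 at time $t$ is $\mathbb E\delta_t$. Hence

$$
\mathbb P_S(M_n\in E)\le2\,\mathbb P_0(M_n\in E)+\mathbb E\Delta.
$$

Summing over the previous state gives $q_t=\mathbb E[c_t(1+\ell_t)\mid M_t]$. By induction, using (3) and the tower property,

$$
q_t=\mathbb E\Big[1+Z_{[t]}-\sum_{u<t}\delta_u\ \Big|\ \mathcal G_t\Big]. \tag{6}
$$

Let $D_t$ be the event that $t$ is the *last* time at which $q$ exceeds 2, and let $D=\bigcup_tD_t$. Then $D_t\in\mathcal G_t$. On $D_t$ we have $\Delta=q_t+\sum_{u<t}\delta_u$. Equations (6) and (3) therefore give

$$
\mathbb E[\Delta\mathbf 1_{D_t}]=\mathbb E\big[(1+\mathbb E[Z_{[t]}\mid M_t])\mathbf 1_{D_t}\big].
$$

Since $\Delta=0$ outside $D$, summing over $t$ gives

$$
\mathbb E\Delta\le\tfrac32\Pr(D)+\mathbb E(Z^*-\tfrac12)_+.
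$$

On $D$ we have $\Delta\ge2$, so $\Pr(D)\le\mathbb E\Delta/2$. Rearranging yields $\mathbb E\Delta\le4\,\mathbb E(Z^*-\frac12)_+$. ∎

### C.2 Proof of Lemma 8

(a) Let $V=\max_t|Y_{[t]}|$. By (3), $0\le Y^*\le\max_t\mathbb E[V\mid\mathcal G_t]$. Apply Doob's $L^2$ inequality to this reverse martingale, and then to $Y_{[t]}$. We obtain $\mathbb E(Y^*)^2\le16\sum_t\mathbb EY_t^2$. The claim follows from $(u-\frac16)_+\le\frac32u^2$.

(b) Put

$$
W_{S,I}=\mathbb E[Y_{S,I}\mid M_{\max I}],\qquad V_S=\sum_I(W_{S,I}-\eta)_+\le4nL.
$$

For $t\ge\max I$, equation (3) gives $\mathbb E[Y_{S,I}\mid M_t]=\mathbb E[W_{S,I}\mid\mathcal G_t]$. Splitting each $[t]$ into at most $L$ dyadic intervals, we get

$$
Y_S^*\le\tfrac1{12}+\max_t\mathbb E[V_S\mid\mathcal G_t].
$$

By Doob's weak inequality, the maximum exceeds $u$ with probability at most $\mathbb EV_S/u$. Integrating over $1/12\le u\le4nL$ gives

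$$
\mathbb E(Y_S^*-\tfrac16)_+\le\log(48nL)\,\mathbb EV_S\le L\,\mathbb EV_S.
$$

For each state $v$ at time $\max I$, let $\mathcal T_v=\{S:W_{S,I}(v)>\eta\}$. Let $\mathfrak F_I$ consist of these at most $2^s$ hypergraphs. Then

$$
\sum_S\mathbb E(W_{S,I}-\eta)_+=\mathbb E\sum_{S\in\mathcal T_{M_{\max I}}}(Y_{S,I}-\eta)\le\mathbb E\max_{\mathcal T\in\mathfrak F_I}\sum_{S\in\mathcal T}(Y_{S,I}-\eta).
$$

Summing over $I$ completes the proof. ∎

### C.3 Proof of Lemma 9

Suppose that events $E_t\in\mathcal F_t$ each have probability at most $e^{-L}$ given $\mathcal F_{t-1}$. A union bound over sets of $j$ times gives

$$
\Pr(\text{at least }j\text{ of them occur})\le(ne^{-L})^j. \tag{7}
$$

Call $t$ *exceptional* for $(a,\mathcal A')$ if $|f_{t,a}(\mathcal A')|>L^d\sqrt{|\mathcal A'|}$. The sets $S\setminus\{a\}$ are distinct, so the conditional $L^2$ norm of $f_{t,a}(\mathcal A')$ is at most $\sqrt{|\mathcal A'|}$. By (F1) and (7), outside an event of probability

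$$
p\sum_{j\ge1}(Pne^{-L})^j\le2npPe^{-L},
$$

every pair $(a,\mathcal A')$ with $\mathcal A'\ne\emptyset$ has fewer than $|\mathcal A'|$ exceptional times. Fix a data sequence with this property.

Let $D=|\mathcal A|\ge1$ and $\lambda\ge\lambda_0:=2L^d\sqrt D$. Put $j=\lceil4L^{2d}D^2/\lambda^2\rceil\le D$. By (F2), a uniformly random $j$-subset $\mathcal A'\subseteq\mathcal A$ satisfies

$$
\Big|f_{t,a}(\mathcal A')-\frac jDf_{t,a}(\mathcal A)\Big|\le L^d\sqrt j\quad\text{for all }t
$$

with probability at least $1-2ne^{-L^{2d}/2}>0$. Fix such a subset.

Since $j\lambda/D\ge2L^d\sqrt j$, every time with $|f_{t,a}(\mathcal A)|>\lambda$ is exceptional for $\mathcal A'$. There are therefore at most $j-1\le4L^{2d}D^2/\lambda^2$ such times.

We always have $|f_{t,a}(\mathcal A)|\le D$. Integrating the count against $2\lambda\,d\lambda$ gives

$$
\sum_{t\in U}f_{t,a}(\mathcal A)^2\le|U|\lambda_0^2+8L^{2d}D^2\log D\le8L^{2d+1}D(|U|+D).\qquad\blacksquare
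$$

### C.4 Proof of Lemma 10

**Step I: Bounded increments.** Let $u_t\in[-1,1]$ be adapted, and put

$$
\Gamma=\sum_{t\in I}\big(h_tu_t-\mathbb E[h_tu_t\mid\mathcal F_{t-1}]\big).
$$

We claim that, for $z\ge1$,

$$
\Pr\big(\Gamma>3\sqrt{zH}\big)\le(2+\log_2n)e^{-z}\le2ne^{-z}. \tag{8}
$$

For $0<\lambda\le1$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives

$$
\mathbb E\exp\Big(\lambda\Gamma-\lambda^2\sum_{t\in I}\mathbb E[h_t\mid\mathcal F_{t-1}]\Big)\le1.
$$

Thus $\Gamma\le\lambda H+z/\lambda$ except with probability $e^{-z}$. Take a union bound over the powers of two in $[1/(2n),1]$.

If $H>z$, one of these values lies between $\frac12\sqrt{z/H}$ and $\sqrt{z/H}$, because $H\le2n$. It gives $\Gamma\le3\sqrt{zH}$. If $H\le z$, then $\Gamma\le H\le\sqrt{zH}$. This proves (8).

Taking $u_t=g_t(\{S\})$ and $z=L$ proves (i), with failure probability at most $2nPe^{-L}$.

**Step II: Truncate.** Fix a non-empty $\mathcal T\in\mathfrak F$. Write $g_t=g_t(\mathcal T)$ and $\Lambda=L^d\sqrt N$. Apply (8) with $u_t=g_t\mathbf 1\{|g_t|\le\Lambda\}/\Lambda$ and $z=s+L$.

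The truncated terms then contribute at most $3\Lambda\sqrt{(s+L)H}$ to $X(\mathcal T)$. This holds for all $\mathcal T\in\mathfrak F$, except with probability $2ne^{-L}$.

By (F1), the conditional probability that $|g_t|>\Lambda$ is at most $e^{-L}$. Since $|g_t|\le N$, the conditional means of the remaining terms contribute at most $nNe^{-L}$. It remains to bound

$$
\sum_{t\in U_{\mathcal T}}g_t,\qquad U_{\mathcal T}=\{t\in I:h_t=1,\ |g_t|>\Lambda\}.
$$

Clearly $|U_{\mathcal T}|\le H$. By (7), we also have $|U_{\mathcal T}|\le s$ for all $\mathcal T\in\mathfrak F$, except with probability $(2ne^{-L})^s\le2ne^{-L}$.

**Step III: Reveal the signs in order of degree.** Order the features by non-increasing degree in $\mathcal T$. Let $\mathcal T_a$ consist of the sets whose last feature is $a$. If $a$ is in position $i$, then

$$
|\mathcal T_a|\le\min\{dN/i,\ i^{d-1}\}\le dN^{1-1/d}.
$$

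Fix a non-random set $U\subseteq I$ with $|U|\le s$. Then

$$
\sum_{t\in U}g_t=\sum_{t\in U}\sum_a\sigma_{t,a}\,f_{t,a}(\mathcal T_a).
$$

In each round, reveal the label and the magnitudes first, and then the signs in the chosen order. Each $f_{t,a}(\mathcal T_a)$ is known before $\sigma_{t,a}$ is revealed.

Let $V=\sum_{t\in U}\sum_af_{t,a}(\mathcal T_a)^2$. The inequality $\cosh v\le e^{v^2/2}$ gives $\mathbb E\exp(\lambda\sum_{t\in U}g_t-\lambda^2V/2)\le1$ for every $\lambda$. Hence, for every fixed $v>0$,

$$
\Pr\Big(\sum_{t\in U}g_t>2\sqrt{sLv},\ \ V\le v\Big)\le e^{-2sL}. \tag{9}
$$

Take $v=8L^{2d+1}N\big(|U|+dN^{1-1/d}\big)$. Since $\sum_a|\mathcal T_a|=N$, the event of Lemma 9 ensures $V\le v$ for all $\mathcal T$ and $U$.

There are at most $2^s(n+1)^s$ pairs $(\mathcal T,U)$, so a union bound in (9) costs at most $e^{-L}$. We may then take $U=U_{\mathcal T}$, and obtain

$$
\sum_{t\in U_{\mathcal T}}g_t\le L^C\sqrt{sN\big(H+N^{1-1/d}\big)}.
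$$

Together with Step II, this proves (ii). The failure probabilities, including that of Lemma 9, sum to at most $10npPe^{-L}$. ∎
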